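# Smoothed primal-dual stability in continuous linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The stability radius of a continuous linear semi-infinite program measures how far its data can be moved, in the uniform norm, without changing its duality state or, in the bounded case, losing a strongly unique solution. We estimate this radius for programs with $n$ variables and a compact index set in $[0,1]^m$. The data receive independent Gaussian noise of size $\gamma\le1$, which for the coefficient functions is a Matérn field of smoothness $H$. If $H<2$, the expected logarithm of the reciprocal radius is at most $C(m,H)\log(n/\gamma)$, uniformly over normalized nominal problems with Lipschitz left-hand side. When the index set is the cube and the nominal data are of class $C^2$, we also find the exact tail exponents on every sufficiently large set of well-posed bounded problems. They are $\min\{1,2/H-1\}$ for the radius and $\min\{1,2-H\}$ for the strong uniqueness constant. In the same setting the restriction $H<2$ is necessary. For $H=2$ the radius is almost surely positive, but the expected logarithm is infinite. For $H>2$ the radius vanishes with positive probability.

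**Keywords** linear semi-infinite programming · stability · strong uniqueness · smoothed analysis · Gaussian fields

## 1 Introduction

Let $T$ be a non-empty compact subset of $[0,1]^m$ and let $n\ge2$. A triple $\pi=(a,b,c)$ in the space of parameters $\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ determines the continuous linear semi-infinite programming (LSIP) problem

$$P:\ \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,$$

and its Haar dual

$$D:\ \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t\in T}\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)},$$

whose variables are the non-negative functions on $T$ with finite support. Using Euclidean norms, we equip $\Pi$ with

$$\|\pi\|:=\max\Big\{\|c\|,\ \max_{t\in T}\|(a_t,b_t)\|\Big\}.$$

Goberna and Todorov [12] proved that only three of the six duality states of the pair $(P,D)$ can survive all small perturbations. These are $\Pi_1$ (both problems are consistent), $\Pi_2$ ($P$ is unbounded) and $\Pi_3$ ($D$ is unbounded). They also proved that the interiors of these three sets have a dense union. In this topological sense, a typical LSIP problem has the duality behavior of a linear programming (LP) problem. Their theorem does not say how large the admissible perturbations typically are, nor what happens to the optimal solution inside $\Pi_1$.

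Both questions can be expressed by one number. Let $F$ be the feasible set of $P$. The *strong uniqueness constant* $\sigma(\pi)$ is the supremum of those $s\ge0$ for which some $x\in F$ satisfies

$$c'(y-x)\ge s\|y-x\|\quad\text{for all }y\in F,$$

with $\sigma(\pi):=0$ if $P$ is unsolvable. Thus $\sigma(\pi)$ measures how far $c$ can move without moving the solution. The set $\Pi_s:=\{\sigma>0\}$ is contained in $\Pi_1$. The *stability radius* $\rho(\pi)$ is the supremum of the radii of the balls centered at $\pi$ that lie in one of the sets $\Pi_s$, $\Pi_2$, $\Pi_3$, and it is zero if there is no such ball. Up to the scale of the data, $\log(1/\rho)$ is the number of digits needed to determine the duality state and to guarantee strong uniqueness.

Generic uniqueness in continuous LSIP goes back to Todorov [19], and generic strong uniqueness for bounded coefficients was studied in [11]. Nürnberger [16] characterized the interior of the set of problems with a strongly unique solution. For perturbations of $b$ and $c$, his condition is equivalent to Lipschitz stability of the solution [6]. On the other hand, smooth problems often have fewer than $n$ active constraints, and then strong uniqueness fails (see [13]). The distances to ill-posedness computed in [7] are deterministic and concern consistency and solvability.

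Probabilistic estimates of comparable quantities are known in LP, through the smoothed analysis of Spielman and Teng [18] and of Dunagan, Spielman and Teng [8]. Their bounds grow with the number of constraints, so they do not pass to infinite $T$. The closest semi-infinite results known to us concern particular convex hulls. The convex minorant of a function of one variable corresponds to $m=1$, $n=2$ and $a_t=(1,t)$. For a parabola plus an integrated fractional Brownian motion of smoothness $H\in(1,2)$, the contact set has dimension $H-1$ (Sinai [17] for $H=3/2$, Molchan [14] in general). This is the one-dimensional precursor of the exponent $2-H$ below. Eldan [9] showed that the facets of a Brownian convex hull carry all of its surface measure.

Our objective is a smoothed analysis of $\rho$ and $\sigma$ for arbitrary $n$ and $m$. We add Gaussian noise of size $\gamma$ to every entry of a nominal triple, using Matérn fields of smoothness $H$ for the functions $a$ and $b$. Diagram 1 summarizes Theorem 3 for $T=[0,1]^m$ and nominal data of class $C^2$. The uniform bound in its second row refers to normalized nominal data. The last two rows give the probability that $\rho$, or $\sigma$, is below $\varepsilon$ while $\pi$ lies in a large fixed set $G_R$ of well-posed bounded problems, defined in Section 2.

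| | $0<H\le1$ | $1<H<2$ | $H=2$ | $H>2$ |
|---|---|---|---|---|
| $\rho>0$ almost surely | yes | yes | yes | no |
| $\mathbb E\log^+(1/\rho)$ | $O(\log(n/\gamma))$ | $O(\log(n/\gamma))$ | $\infty$ | $\infty$ |
| tail of $\rho$ | $\varepsilon^{1+o(1)}$ | $\varepsilon^{2/H-1+o(1)}$ | $\varepsilon^{o(1)}$ | bounded below |
| tail of $\sigma$ | $\varepsilon^{1+o(1)}$ | $\varepsilon^{2-H+o(1)}$ | $\varepsilon^{o(1)}$ | bounded below |

Diagram 1

The upper bounds need much less than this. They hold for every compact $T$ and every continuous nominal $b$. On $G_R$, it is enough to perturb $b$ and $c$, provided that $a$ is Hölder continuous with exponent greater than $H/2$ (Theorem 1). Our constants depend on $m$ in an unspecified way, and we do not identify the $o(1)$ terms.

The proofs rest on the fact that relaxing the constraints away from the active ones changes neither the solution nor $\sigma$. Combined with the Cameron–Martin formula, this shows that the slack grows quickly away from the active indices, *even conditionally on $\sigma$ being small*. The step is a Gaussian relative of the isolation lemmas of [15] and [3]. Quick growth and small $\sigma$ together produce a long, nearly optimal feasible segment, which is unlikely when $c$ is random. This last estimate is a quantitative form of the known fact that almost every linear objective has quadratic growth on a compact convex set [5].

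Section 2 collects the notation and two deterministic lemmas. Section 3 deals with random $b$ and $c$. Section 4 deals with perturbations of all the data and proves the matching lower bounds.

## 2 Preliminaries

We write $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$, and $\operatorname{conv}X$ and $\operatorname{cone}X$ for the convex hull and the convex conical hull of $X$. The slack of $x\in\mathbb R^n$ is $g_x(t):=a_t'x-b_t$. The set of active indices of $x\in F$ is $T(x):=\{t:g_x(t)=0\}$. A Slater point is a point $\hat x$ with $g_{\hat x}>0$ on $T$.

If $\pi$ has a Slater point, the following facts are standard [10].

(F1) A point $x\in F$ is optimal if and only if $c$ belongs to the closed cone $\operatorname{cone}a(T(x))$. The coefficients of such a representation form an optimal solution of $D$.

(F2) The optimal set mapping has a closed graph at $\pi$. If the optimal set of $\pi$ is non-empty and bounded, this mapping is upper semicontinuous at $\pi$ and has non-empty values near $\pi$.

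By (F2), the sets of parameters considered below are Borel sets. By (F1), for any optimal $x$, the number $\sigma(\pi)$ is the distance from $c$ to the complement of $\operatorname{cone}a(T(x))$. Hence, if $\sigma(\pi)<\infty$, there is a unit vector $w$ such that

$$a_t'w\ge0\ \text{ for all }t\in T(x),\qquad c'w\le\sigma(\pi).\tag{1}$$

Moreover, if $v=\sum\lambda_ta_t$ with $\lambda\ge0$ supported on $T(x)$, then

$$\Big(\sum_t\lambda_t\Big)\min_Tg_{\hat x}\le v'(\hat x-x).\tag{2}$$

For $R\ge1$, let $G_R$ be the set of parameters such that $\|c\|\le R$, some $\hat x$ with $\|\hat x\|\le R$ satisfies $g_{\hat x}\ge1/R$, and $P$ has an optimal solution of norm at most $R$. These sets increase with $R$ and cover $\operatorname{int}\Pi_1$.

Let $\Gamma$ be the set of parameters that have a Slater point and a unique optimal solution $x$, with $|T(x)|\le n$. For $\pi\in\Gamma$ we put

$$A=A(\pi):=T(x),\qquad g:=g_x,\qquad\Delta(t):=\min_{u\in A}\|a_t-a_u\|.$$

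If $\pi\in\Gamma$ and $\sigma(\pi)>0$, then $|A|=n$, the active gradients form a basis, and $c$ is a strictly positive combination of them, as in a nondegenerate LP problem.

**Lemma 1** *Let $\pi\in\Gamma$ and let $h\in\mathcal C(T)$ be non-negative and vanish on a neighborhood of $A(\pi)$. Then $\pi_h:=(a,b-h,c)$ belongs to $\Gamma$. It has the same optimal solution, the same set $A$ and the same constant $\sigma$ as $\pi$, and its optimal slack is $g+h$. If $\pi\in G_R$, then $\pi_h\in G_R$.*

*Proof* All slacks increase by $h$, and $g+h$ has the same zeros as $g$. By (F1), $x$ remains optimal and $\sigma$ is unchanged. Since $g$ is bounded away from zero where $h\ne0$, the two feasible sets coincide near $x$. By convexity, $x$ remains the only solution. ∎

We call a Borel set $E\subset\Gamma$ *invariant* if $\pi\in E$ implies $\pi_h\in E$ for all such $h$.

Given $R$, and $s,\tau>0$, let $\Gamma(s,\tau)$ be the set of $\pi\in\Gamma$ such that

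$$g(t)\ge\tau\Big(\Delta(t)-\frac{s}{100R^3}\Big)\quad\text{for all }t\in T.\tag{3}$$

The next lemma reduces the estimation of $\rho$ to that of $\sigma$ and of the growth of the slack.

**Lemma 2** *Let $s,\tau\in(0,1]$ and let $\pi\in G_R\cap\Gamma(s,\tau)$ satisfy $\sigma(\pi)\ge s$. If*

$$\varepsilon:=\|\tilde\pi-\pi\|\le\frac{\tau s}{1000R^4},$$

*then $\tilde\pi\in\Pi_s$ and its solution $\tilde x$ satisfies $\|\tilde x-x\|\le48R^4\varepsilon/s$. In particular, $\rho(\pi)\ge\tau s/(1000R^4)$.*

*Proof* Write $A=\{t_1,\dots,t_n\}$. The simplicial cone $M:=\operatorname{cone}a(A)$ contains the closed ball of center $c$ and radius $s$. By (2), the coefficients of any point of this ball add up to at most $4R^3$. The slacks of a point $y$ for $\pi$ and for $\tilde\pi$ differ by at most $\varepsilon(1+\|y\|)$. Hence $\hat x$ has slack at least $1/(2R)$ for $\tilde\pi$, and $\bar x:=x+4R^2\varepsilon(\hat x-x)$ is feasible for $\tilde\pi$.

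First we locate $\tilde x$. Let $y\ne x$ be feasible for $\tilde\pi$, with $\tilde c'y\le\tilde c'\bar x$, and put $v:=y-x$. Then

$$a_{t_i}'v=g_y(t_i)\ge-\varepsilon(2R+\|v\|),\qquad c'v\le16R^4\varepsilon+\varepsilon\|v\|.$$

Multiplying by $v$ the representation of $c-sv/\|v\|\in M$, we get

$$s\|v\|\le c'v+4R^3\varepsilon(2R+\|v\|)\le24R^4\varepsilon+5R^3\varepsilon\|v\|.$$

Thus $\|v\|\le48R^4\varepsilon/s\le\tau/2$. So $\tilde\pi$ has an optimal solution $\tilde x$, and $v:=\tilde x-x$ satisfies this bound.

Next we locate its active gradients. Let $t$ be active at $\tilde x$ for $\tilde\pi$, and choose $i(t)$ with $\|a_t-a_{t_{i(t)}}\|=\Delta(t)$. Then

$$g(t)=g_{\tilde x}(t)-g_{\tilde x}(t_{i(t)})-(a_t-a_{t_{i(t)}})'v\le6R\varepsilon+\tfrac\tau2\Delta(t).$$

Comparison with (3) gives

$$\|\tilde a_t-a_{t_{i(t)}}\|\le\frac{s}{50R^3}+\frac{13R\varepsilon}{\tau}\le\frac{s}{30R^3}.\tag{4}$$

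Finally, write $\tilde c=\sum_{t\in S}\lambda_t\tilde a_t$, where $S$ is a finite set of active indices and $\lambda_t>0$. By (2), $\sum\lambda_t\le12R^3$. By (4), the distance from $c$ to $\operatorname{cone}\{a_{t_{i(t)}}:t\in S\}$ is less than $s$. This cone therefore cannot lie in the boundary of $M$, so $i(t)$ takes all the values $1,\dots,n$ on $S$.

Suppose that a unit vector $w$ is orthogonal to all $\tilde a_t$, $t\in S$. Then (4) gives $|a_{t_i}'w|\le s/(30R^3)$ for every $i$. Since $c\pm sw\in M$, we obtain $2s\le8R^3\cdot s/(30R^3)$, which is false. Hence these vectors span $\mathbb R^n$, and $\tilde c$ is interior to the cone they generate. ∎

We recall the Gaussian tools to be used (see [1], [4]). A centered Gaussian random element $X$ of $\mathcal C(T)$ has a Cameron–Martin space $\mathcal H\subset\mathcal C(T)$, with norm $|\cdot|$. To each $h\in\mathcal H$ corresponds, linearly, a centered Gaussian variable $\hat h$ of variance $|h|^2$, and

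$$\mathbb P(X+h\in S)=\mathbb E\big[1_S(X)\,e^{\hat h-|h|^2/2}\big]\tag{5}$$

for every Borel set $S$. We also need a consequence of Dudley's entropy bound. Suppose that a centered Gaussian field on $[0,1]^m$ has standard deviations at most $v$ and is $\Lambda$-Lipschitz as a map into $L^2$, where $\Lambda\ge v$. Then it has a continuous version whose expected uniform norm is at most $C(m)\,v\sqrt{\log(e\Lambda/v)}$.

Finally, $W^p$ is the Sobolev space on $\mathbb R^m$ with squared norm $\int(1+\|\omega\|^2)^p|\mathcal Fu(\omega)|^2d\omega$, where $\mathcal F$ is the Fourier transform.

## 3 Stability under random perturbations of $b$ and $c$

In this section we make three assumptions.

(A1) The function $a$ is fixed, and $\|a_t-a_u\|\le L\|t-u\|^\alpha$ on $T$, with $L\ge1$ and $0<\alpha\le1$.

(A2) $b=b^0+\gamma\xi$ and $c=c^0+\gamma\zeta$, where $b^0\in\mathcal C(T)$ and $c^0\in\mathbb R^n$ are arbitrary and $0<\gamma\le1$. Here $\xi$ is a centered Gaussian element of $\mathcal C(T)$ and $\zeta$ is an independent standard Gaussian vector.

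(A3) Restriction to $T$ maps $W^{H+m/2}$ into the Cameron–Martin space of $\xi$, with norm at most $C_0$.

Assumption (A3) says that the noise is at least as rough as a field of smoothness $H$. The symbols $\mathcal H$, $|h|$ and $\hat h$ will refer to $\gamma\xi$. We put $Q:=nRL/\gamma\ge2$ and write $X\lesssim Y$ if $X\le Q^CY$, where $C$ depends only on $m,\alpha,H,C_0$.

For $0<\ell\le1$ and $\eta>0$, let $\Phi(\ell,\eta)$ be the set of $\pi\in G_R$ that have an optimal solution $x$ with $\|x\|\le R$ and a unit vector $w$ such that

$$c'w\le\eta\qquad\text{and}\qquad g_{x+\ell w}\ge-\ell\eta\ \text{ on }T.$$

**Lemma 3** *Under (A1)–(A3):*

*(i) $\mathbb P(\pi\in G_R\setminus\Gamma)=0$.*

*(ii) $\mathbb P(\pi\in\Phi(\ell,\eta))\lesssim\eta/\ell$.*

*Proof* (i) Fix $b$. The minimum of $c'x$ over the intersection of $F$ with a ball of integer radius, when that intersection is non-empty, is a finite concave function of $c$. It is differentiable almost everywhere, so the minimizer is unique for almost every $c$. Hence $P$ almost surely has at most one optimal solution.

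Now let $T_0,\dots,T_n$ be disjoint non-empty intersections of $T$ with closed balls having rational centers and radii. By (A3) there are $f_0,\dots,f_n\in\mathcal H$ such that $f_i$ equals $1$ on $T_i$ and $0$ on the other $T_j$. Fix $b$ again. If a feasible point for the right-hand side $b+\sum v_if_i$ has an active index in each $T_i$, then $v$ belongs to the range of the Lipschitz map

$$\mathbb R^n\ni x\longmapsto\big(\min\nolimits_{T_i}g_x\big)_{i=0}^n\in\mathbb R^{n+1}.$$

This range is Lebesgue null. By Fubini's theorem and (5), almost surely no feasible point has an active index in each $T_i$. There are countably many choices of these sets, and (i) follows.

(ii) We may assume that $\eta\le1/(6R^2)$, since otherwise the bound is trivial. Let $\pi\in\Phi(\ell,\eta)$, $\theta:=R\ell\eta$ and $y:=(1-\theta)(x+\ell w)+\theta\hat x$. Then $y\in F$, $\|y\|\le R+1$ and $\|y-x-\ell w\|\le3R^2\ell\eta$. Therefore

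$$\|y-x\|\ge\ell/2,\qquad c'(y-x)\le\beta:=4R^3\ell\eta.$$

Condition on $b$ and let $\varphi(c):=\min\{c'z:z\in F,\ \|z\|\le R+1\}$. Some coordinate $i$ satisfies $|y_i-x_i|\ge\ell/(2\sqrt n)$. Put $\delta:=4\sqrt n\,\beta/\ell$. Testing the two costs $c\pm\delta e_i$ at $x$ and $y$, in the more favorable order, gives

$$2\varphi(c)-\varphi(c+\delta e_i)-\varphi(c-\delta e_i)\ge\delta|y_i-x_i|-\beta\ge\beta.\tag{6}$$

The function $\varphi$ is concave and $(R+1)$-Lipschitz. So the left-hand side of (6) is non-negative, and its integral over any line parallel to $e_i$ is at most $2(R+1)\delta^2$. On such a line, (6) holds on a set of length at most $2(R+1)\delta^2/\beta\lesssim\eta/\ell$. The density of $c_i$ is at most $1/\gamma$, and summing over $i$ proves (ii). ∎

For $0<r\le1$, fix a Borel rounding map $q_r:[0,1]^m\to[0,1]^m$ that takes at most $(C(m)/r)^m$ values and satisfies $\|q_r(t)-t\|\le r/2$. For $\pi\in\Gamma$ let $Z(\pi):=q_r(A(\pi))$. The following isolation inequality is our main tool.

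**Lemma 4** *Let $E$ be invariant. Assign to each possible value $Z$ of $Z(\pi)$ a non-negative function $h_Z\in\mathcal H$, in such a way that $h_{Z(\pi)}$ vanishes on a neighborhood of $A(\pi)$ for all $\pi\in E$. Then*

$$\mathbb P\big(\pi\in E,\ g\not\ge h_{Z(\pi)}\big)\le\mathbb E\Big[1_E(\pi)\Big(\tfrac12|h_{Z(\pi)}|^2-\hat h_{Z(\pi)}\Big)\Big].$$

*Proof* Let $E_Z:=\{\pi\in E:Z(\pi)=Z\}$. By Lemma 1, subtracting $h_Z$ from $b$ maps $E_Z$ into $E_Z\cap\{g\ge h_Z\}$. By (5) and the inequality $e^u\ge1+u$,

$$\mathbb P(\pi\in E_Z,\ g\ge h_Z)\ge\mathbb P\big((a,b+h_Z,c)\in E_Z\big)\ge\mathbb E\Big[1_{E_Z}(\pi)\big(1+\hat h_Z-\tfrac12|h_Z|^2\big)\Big].$$

The sets $E_Z$ form a finite partition of $E$, so it remains to sum over $Z$. ∎

From now on $\chi:\mathbb R^m\to[0,1]$ is a fixed smooth function, equal to $1$ for $\|t\|\le1$ and to $0$ for $\|t\|\ge2$.

**Lemma 5** *Let $\kappa:=H/\alpha>1$. There is a constant $C=C(m,\alpha,H,C_0)$ such that the function*

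$$\Psi(s):=Q^Cs^{1-\kappa}\sqrt{\log(2/s)},\qquad0<s\le1,$$

*is at least $1$ and satisfies, for every invariant set $E$ and every $\tau>0$,*

$$\mathbb P\big(\pi\in E\setminus\Gamma(s,\tau)\big)\le\tau\,\Psi(s)\big(\mathbb P(\pi\in E)+s\big).$$

*Proof* Let $K\ge1$ be the least integer such that $r:=2^{-K}$ satisfies $3Lr^\alpha\le s/(100R^3)$. Then $r^{-\alpha}\lesssim1/s$ and $K\lesssim\log(2/s)$. For a set $Z$ of at most $n$ points of $[0,1]^m$, define

$$\psi_{Z,k}(t):=\prod_{z\in Z}\big(1-\chi(2^k(t-z))\big),\qquad h_Z:=\sum_{k=0}^K2^{-k\alpha}\psi_{Z,k}.$$

The function $h_{Z(\pi)}$ is non-negative and vanishes near $A(\pi)$.

The function $t\mapsto1-\psi_{Z,k}(2^{-k}t)$ is supported in at most $n$ balls of radius $2$, and its derivatives of order $j$ are bounded by $C(j,m)n^j$. So its norm in $W^{H+m/2}$ is $\lesssim1$. Dilating by $2^k$ multiplies this norm by at most $2^{kH}$. By (A3), which also applies to the constant function on $T$, we get $|\psi_{Z,k}|\lesssim2^{kH}$. Since $H>\alpha$,

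$$B:=\max_Z|h_Z|\lesssim r^{\alpha-H}\lesssim s^{1-\kappa}.$$

Let $t\in T$ and $d:=\operatorname{dist}(t,Z)\le\sqrt m$. If $d\ge2r$, take the least $k\ge0$ with $2^{1-k}\le d$. Then $k\le K$, $\psi_{Z,k}(t)=1$ and $2^{-k}\ge d/(4\sqrt m)$. So, in all cases, $d^\alpha\le4\sqrt m\,h_Z(t)+2r^\alpha$. With $Z=Z(\pi)$, this gives

$$\Delta(t)\le L(d+r)^\alpha\le4\sqrt m\,L\,h_Z(t)+\frac{s}{100R^3}.$$

Consequently, (3) holds whenever $g\ge\tau_1h_{Z(\pi)}$, where $\tau_1:=4\sqrt m\,L\tau$.

The number $N$ of possible sets $Z$ satisfies $\log N\lesssim K$. Put $M:=1+\sqrt{2\log(N/s)}$, so that $M\lesssim\sqrt{\log(2/s)}$. Each $\hat h_Z$ satisfies $\mathbb E(-\hat h_Z-BM)^+\le Be^{-M^2/2}\le Bs/N$. Hence

$$\mathbb E\big[-1_E(\pi)\,\hat h_{Z(\pi)}\big]\le B\big(M\,\mathbb P(\pi\in E)+s\big).$$

If $\tau_1B\le1$, Lemma 4 applied to the functions $\tau_1h_Z$ yields

$$\mathbb P\big(\pi\in E\setminus\Gamma(s,\tau)\big)\le\tau_1B\big((M+1)\,\mathbb P(\pi\in E)+s\big).$$

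If $\tau_1B>1$, this inequality is trivial. The bounds on $B$ and $M$ give the result. ∎

**Theorem 1** *Assume (A1)–(A3) with $\alpha<H<2\alpha$. There is a constant $C=C(m,\alpha,H,C_0)$ such that, for all $R\ge1$ and $0<\varepsilon\le1$:*

*(i) $\mathbb P(\pi\in G_R,\ \sigma(\pi)<\varepsilon)\le(nRL/\gamma)^C\,\varepsilon^{2-H/\alpha}\sqrt{\log(2/\varepsilon)}$.*

*(ii) $\mathbb P(\pi\in G_R,\ \rho(\pi)<\varepsilon)\le(nRL/\gamma)^C\,\varepsilon^{2\alpha/H-1}\log(2/\varepsilon)$.*

*Proof* By Lemma 3(i), we can replace $G_R$ with $G_R\cap\Gamma$.

(i) The set $E:=G_R\cap\Gamma\cap\{\sigma<\varepsilon\}$ is invariant by Lemma 1. Lemma 5, with $s=\varepsilon$ and $\tau:=1/(2\Psi(\varepsilon))$, gives

$$\mathbb P(\pi\in E)\le2\,\mathbb P\big(\pi\in E\cap\Gamma(\varepsilon,\tau)\big)+\varepsilon.$$

Let $\pi\in E\cap\Gamma(\varepsilon,\tau)$ and take $w$ as in (1). Then $a_t'w\ge-\Delta(t)$ for all $t\in T$, so that

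$$g_{x+\tau w}(t)\ge g(t)-\tau\Delta(t)\ge-\tau\varepsilon.$$

Thus $\pi\in\Phi(\tau,\varepsilon)$. Lemma 3(ii) gives $\mathbb P(\pi\in E)\lesssim\varepsilon\Psi(\varepsilon)$, which is (i).

(ii) Let $s_*:=(1000R^4\varepsilon)^{1/\kappa}$. The bound is trivial if $s_*>1/2$, so assume that $s_*\le1/2$. For $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge s_*$, let $E_s$ be the part of $G_R\cap\Gamma$ where $s\le\sigma<2s$, the upper restriction being omitted for $s=1$. These sets are invariant, and $\mathbb P(\pi\in E_s)\lesssim s\Psi(s)$ by (i).

The number $\tau:=1000R^4\varepsilon/s$ is at most $1$. By Lemma 2, $\rho\ge\varepsilon$ on $E_s\cap\Gamma(s,\tau)$. Lemma 5 then gives

$$\mathbb P(\pi\in E_s,\ \rho(\pi)<\varepsilon)\lesssim\frac\varepsilon s\,\Psi(s)\cdot s\Psi(s)\lesssim\varepsilon s^{2-2\kappa}\log(2/s).$$

Since $\kappa>1$, the sum of these bounds is $\lesssim\varepsilon s_*^{2-2\kappa}\log(2/\varepsilon)\lesssim\varepsilon^{2/\kappa-1}\log(2/\varepsilon)$. The remaining parameters have $\sigma<2s_*$. By (i), their probability is $\lesssim\varepsilon^{(2-\kappa)/\kappa}\sqrt{\log(2/\varepsilon)}$. ∎

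At $H=2\alpha$ both exponents vanish. For Lipschitz $a$, almost sure stability nevertheless persists. The proof uses a cancellation between two ranges of scales in place of the union bound of Lemma 5.

**Theorem 2** *Assume (A1)–(A3) with $\alpha=1$ and $H=2$. Almost surely, if $\pi$ has a Slater point and an optimal solution, then this solution has exactly $n$ active constraints, $\sigma(\pi)>0$ and $\rho(\pi)>0$.*

*Proof* Fix $R\ge1$ and $\delta>0$. Let $E$ be the invariant set of those $\pi\in G_R\cap\Gamma$ whose active indices are at mutual distances at least $\delta$. By Lemma 3(i), it suffices to argue on $E$. In this proof, $C$ may depend on all the fixed quantities.

First we show that, almost surely on $E$, for every integer $M\ge1$,

$$g(t)\ge M\operatorname{dist}(t,A)^2\quad\text{on some neighborhood of }A.\tag{7}$$

Put $u(t):=\|t\|^2\chi(t)$, $u_k(t):=4^{-k}u(2^kt)$ and

$$\phi_K:=\frac1K\sum_{k=K+1}^{2K}u_k.$$

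Then $0\le\phi_K(t)\le\|t\|^2$, with equality on the right for $\|t\|\le4^{-K}$, and $\phi_K(t)=0$ for $\|t\|\ge2^{-K}$.

We have $\mathcal Fu_k(\omega)=2^{-k(2+m)}\mathcal Fu(2^{-k}\omega)$, and $\mathcal Fu$ decreases rapidly. So the part of the $W^{2+m/2}$ norm of $u_k$ carried by the $j$-th dyadic frequency shell is at most $C2^{-|j-k|}$ (the shell $j=0$ being the unit ball). It follows that $\phi_K$ has norm at most $C/\sqrt K$ in this space, while its first derivatives have norm at most $C4^K$.

Let $X_K(z)$ be the Gaussian variable associated with $\phi_K(\cdot-z)\in\mathcal H$. By Dudley's bound, $X_K$ has a continuous version on $[0,1]^m$ with $\mathbb E\max|X_K|\le C$, uniformly in $K$. Hence the numbers

$$\theta_K:=\mathbb E\Big[1_E(\pi)\sum_{z\in A}X_K(z)\Big]$$

are bounded, and they converge to some $\theta$ along a subsequence.

Take $K$ and $K'\ge2K$ in this subsequence, with $2^{-K}<\delta/2$. The function $f:=\phi_K-\phi_{K'}$ is non-negative. It vanishes for $\|t\|\le4^{-K'}$ and for $\|t\|\ge2^{-K}$, and it equals $\|t\|^2$ for $2^{-K'}\le\|t\|\le4^{-K}$. For $r<4^{-K'}$, the functions $h_Z:=M\sum_{z\in Z}f(\cdot-z)$ therefore satisfy the hypotheses of Lemma 4. Let $r\to0$ in that lemma, using Fatou's lemma on the left and dominated convergence on the right. We obtain

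$$\mathbb P(\pi\in E,\ g\not\ge h_A)\le M|\theta_K-\theta_{K'}|+CM^2/K.$$

Now let $K'\to\infty$. The probability that $\pi\in E$ and $g(t)<M\operatorname{dist}(t,A)^2$ for some $t$ with $\operatorname{dist}(t,A)\le4^{-K}$ is at most $M|\theta_K-\theta|+CM^2/K$. This tends to zero along the subsequence, which proves (7).

Suppose next that $\pi\in E$ satisfies (7) and $\sigma(\pi)=0$. Take $w$ as in (1). Outside the neighborhood in (7), $g$ is bounded away from zero. Thus, for all small $\ell$ and all $t\in T$,

$$g_{x+\ell w}(t)\ge g(t)-\ell L\operatorname{dist}(t,A)\ge-\frac{L^2\ell^2}{4M}.$$

Hence $\pi\in\Phi(\ell,L^2\ell/(4M))$ for all small $\ell$. By Lemma 3(ii) and Fatou's lemma, this event has probability at most $C/M$. As $M$ is arbitrary, $\sigma>0$ almost surely on $E$, and then $|A|=n$.

Finally, let $s:=\min\{1,\sigma(\pi)\}$. The slack $g$ is positive on the compact set where $\Delta\ge s/(100R^3)$, so (3) holds for some $\tau\in(0,1]$. Lemma 2 gives $\rho(\pi)>0$. ∎

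## 4 Stability under random perturbations of all the data

The Matérn field of smoothness $H>0$ is the centered stationary Gaussian field on $\mathbb R^m$ with spectral density $(1+\|\omega\|^2)^{-H-m/2}$. Let $\xi_0,\dots,\xi_n$ be independent copies of it, and let $\zeta$ be an independent standard Gaussian vector. Given $\pi^0\in\Pi$ and $0<\gamma\le1$, we consider

$$a=a^0+\gamma(\xi_1,\dots,\xi_n),\qquad b=b^0+\gamma\xi_0,\qquad c=c^0+\gamma\zeta.\tag{8}$$

We use the following standard properties of this field ([1], [4]).

- Its Cameron–Martin space on $T$ consists of the restrictions of the functions in $W^{H+m/2}$, and (A3) holds with $C_0=C_0(m,H)$.
- For $H\le1$, its paths on the cube are Hölder continuous of every order less than $H$.
- For $1<H\le2$, its paths are of class $C^1$. Their gradients have modulus of continuity $O(s^\beta)$ for every $\beta<H-1$, and $O(s\log(e/s))$ if $H=2$.
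- For $H>2$, its paths are of class $C^2$.
- These Hölder norms have moments of all orders, and the law of the field has full support in each space $C^k([0,1]^m)$ that contains its paths.

To remove the restriction to $G_R$, we use the convex sets

$$Y:=\operatorname{conv}\{(a_t,b_t):t\in T\}+\mathbb R_+(0_n,-1),\qquad W:=\operatorname{conv}a(T)-\mathbb R_+c.$$

Sets of this kind describe the distance to ill-posedness in [7], and our use of them follows the pattern of [8].

**Lemma 6** *Let $0<u\le1/2$. Suppose that $\|\pi\|\le1/u$, that $\|c\|\ge u$, and that the boundaries of $Y$ and $W$ are at distance at least $u$ from the origin. Then $\rho(\pi)\ge u^3/4$ or $\pi\in G_R$ with $R=5/u^4$.*

*Proof* There are three cases.

Suppose first that $Y$ contains the ball of radius $u$ centered at the origin. If $\|\tilde\pi-\pi\|<u$, comparison of the support functions shows that $\tilde Y$ is a neighborhood of the origin. So, for every $v\in\mathbb R$, the vector $(\tilde c,v)$ is a non-negative combination of $(0_n,-1)$ and of the vectors $(\tilde a_t,\tilde b_t)$. Thus $\tilde\pi\in\Pi_3$, and $\rho(\pi)\ge u$.

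Suppose next that $\operatorname{dist}(0_n,W)\ge u$. There is a unit vector $y$ with $a_t'y\ge u$ on $T$ and $c'y\le0$. The vector $y_1:=y-u^2c/(2\|c\|)$ satisfies

$$\|y_1\|\le2,\qquad a_t'y_1\ge u/2,\qquad c'y_1\le-u^3/2.$$

If $\|\tilde\pi-\pi\|<u^3/4$, then $\tilde a_t'y_1>0$ on $T$ and $\tilde c'y_1<0$, so that $\tilde\pi\in\Pi_2$.

In the remaining case, $Y$ is at distance at least $u$ from the origin and $W$ contains the ball of radius $u$. There is a unit vector $(y,-\eta)$, with $\eta\ge0$, such that $a_t'y-\eta b_t\ge u$ on $T$. Then $\hat x:=y/(\eta+u^2/2)$ satisfies $\|\hat x\|\le2/u^2$ and $g_{\hat x}\ge u/4$. Let $x\ne0_n$ be feasible, with $c'x\le c'\hat x$. Write $-ux/\|x\|=\bar a-\nu c$, where $\bar a\in\operatorname{conv}a(T)$ and $\nu\ge0$. Then $\nu\|c\|\le2/u$ and

$$u\|x\|=\nu c'x-\bar a'x\le4/u^3+1/u.$$

So $P$ has an optimal solution of norm at most $5/u^4$. ∎

The lower bounds come from a neighborhood of the following problem, which has only $n-1$ active constraints.

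*Example 1* Let $T=[0,1]^m$ and let $f$ be the first coordinate vector of $\mathbb R^m$. Choose disjoint closed balls $T_1,\dots,T_{n-1}$ in the interior of $T$, with centers $z_i$. Choose smooth functions $a^1,b^1$ such that

$$a^1_t=e_1+\big(f'(t-z_1)\big)e_n\ \text{ on }T_1,\qquad a^1_t=e_i\ \text{ on }T_i\ (i\ge2),\qquad b^1_t=-\|t-z_i\|^2\ \text{ on }T_i\ (i\ge1).$$

We also require that $b^1<0$ away from the centers, and that the first $n-1$ coordinates of $a^1_t$ add up to $1$ everywhere. Then $e_1+\dots+e_{n-1}$ has slack at least $1$.

Let $c$ range over $J:=[1,2]^{n-1}\times[-\eta,\eta]$, where $\eta>0$ is small in terms of $n$, $a^1$, $b^1$ and the radii of the balls. With $v:=c_n/c_1$, the point

$$x^1(c):=v^2e_1-2ve_n$$

is feasible, and its active indices are $z_1+vf,z_2,\dots,z_{n-1}$. The vector $c$ is a positive combination of the corresponding gradients, so $x^1(c)$ is optimal. It is the only solution, because the slack of any solution must vanish at these indices and have a critical point at the first one.

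By (F2) and the compactness of $J$, every pair $(a,b)$ that is uniformly close enough to $(a^1,b^1)$ has the following properties for all $c\in J$.

- The parameter $(a,b,c)$ belongs to $G_{2n}$, and all its solutions lie within $\eta/2$ of $x^1(c)$.
- The active indices of these solutions lie in the balls concentric with the $T_i$ and of half their radii.
- If $t\in T_i$ is active, then $\|a_t-e_i\|\le2\eta$.

Since $\eta$ is small and $c_i\ge1$ for $i<n$, it follows that every dual solution gives total weight at least $1/2$ to each $T_i$.

For such a pair $(a,b)$, let $J_s$ be the set of $c\in J$ such that $\sigma(a,b,\tilde c)=0$ for some $\tilde c\in J\cap(c+[-s,s]e_n)$. Both $\sigma(a,b,c)$ and $\rho(a,b,c)$ are at most $s$ on $J_s$.

**Lemma 7** *Let $(a,b)$ be sufficiently close to $(a^1,b^1)$ in the norm indicated in each statement, and let $s>0$ be small.*

*(i) For the uniform norm, $\operatorname{vol}J_s\ge s/2$.*

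*(ii) For the $C^1$ norm, suppose also that the derivative of $(a,b)$ has modulus of continuity $M\mu$, where $\mu(s)=s^\beta$ with $0<\beta<1$, or $\mu(s)=s\log(e/s)$ for small $s$. Then*

$$\operatorname{vol}J_s\ge\frac{s}{C\mu(s)},\qquad\rho(a,b,c)\le Cs\mu(s)\ \text{ for all }c\in J_s.$$

*The constant $C$ and the range of $s$ depend only on $M$, $\mu$ and Example 1.*

*(iii) For the $C^2$ norm, $\sigma(a,b,c)=0$ for all $c\in J$.*

*Proof* (i) Fix $c_1,\dots,c_{n-1}$ and divide $[-\eta,\eta]$ into closed intervals of lengths between $s/2$ and $s$. Call an interval critical if it contains a value of $c_n$ at which $\sigma=0$. On a non-critical interval the solution is unique and locally constant, hence constant. As $c_n$ goes from $-\eta$ to $\eta$, the last coordinate of the solution changes by at least $\eta$. So there is a critical interval, and it lies in the corresponding section of $J_s$.

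(ii) Let $c,\tilde c\in J$ satisfy $\|c-\tilde c\|\le s$, and let $x,\tilde x$ be respective solutions. We claim that $w:=\tilde x-x$ satisfies

$$\|w\|\le C\mu(s).\tag{9}$$

We have $c'w\le(c-\tilde c)'w\le s\|w\|$, and $a_t'w\ge0$ on $T(x)$. A dual solution for $c$ gives weight at least $1/2$ to each $T_i$, so there are indices $u_i\in T_i\cap T(x)$ with $0\le a_{u_i}'w\le2s\|w\|$. Hence $|w_i|\le2(s+\eta)\|w\|$ for $i<n$, and therefore $|w_n|\ge\|w\|/2$.

On $T_1$, the derivative of $a$ in the direction $f$ is close to $e_n$. If $w\ne0_n$, the derivative of $t\mapsto a_t'w$ in that direction thus has constant sign and absolute value at least $\|w\|/3$. At one of the points $t=u_1\pm9sf$ we get $a_t'w\le-s\|w\|$. The feasibility of $\tilde x$ then gives $g_x(t)\ge s\|w\|$. But $g_x$ and its gradient vanish at $u_1$, so $g_x(t)\le Cs\mu(s)$. This proves (9).

By (9), the partition used in (i) has at least $\eta/(C\mu(s))$ critical intervals. This gives the volume bound.

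Now let $c\in J_s$, take $\tilde c$ as in the definition of $J_s$, and let $\tilde x$ solve $(a,b,\tilde c)$. By Carathéodory's theorem, $\tilde c$ is a positive combination of linearly independent active gradients. There cannot be $n$ of them, because $\sigma(a,b,\tilde c)=0$. Their indices are therefore $u_1,\dots,u_{n-1}$, with $u_i\in T_i$. The function

$$v\longmapsto\det\big(a_{u_1+vf},a_{u_2},\dots,a_{u_{n-1}},c\big)$$

is $O(s)$ at $v=0$, and its derivative is close to $\pm c_1$. So it vanishes at some $v$ with $|v|\le Cs$.

Put $A':=\{u_1+vf,u_2,\dots,u_{n-1}\}$. The vectors of $a(A')$ are close to $e_1,\dots,e_{n-1}$ and their span contains $c$, so $c\in\operatorname{cone}a(A')$. Moreover, $g_{\tilde x}\le\delta:=Cs\mu(s)$ on $A'$. Define $\tilde b$ by requiring the slack of $\tilde x$ to be

$$\big(g_{\tilde x}(t)-\delta\big)^++\frac{\delta}{\sqrt m}\operatorname{dist}(t,A').$$

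Then $|\tilde b-b|\le\delta$ on $T$, and $(a,\tilde b,c)$ has a Slater point. It has the optimal solution $\tilde x$, with only $n-1$ active constraints. Hence $(a,\tilde b,c)\notin\Pi_s$, and $\rho(a,b,c)\le\delta$.

(iii) The slack of any solution is strictly convex on each $T_i$, so it has at most $n-1$ zeros. ∎

**Theorem 3** *Let $\pi$ be given by (8).*

*(i) If $H<2$, $\|\pi^0\|\le1$ and $a^0$ is Lipschitz with constant $1$, then there is $C=C(m,H)$ such that*

$$\mathbb P(\rho(\pi)<\varepsilon)\le(n/\gamma)^C\varepsilon^{1/C}\quad(0<\varepsilon\le1),\qquad\mathbb E\log^+\frac1{\rho(\pi)}\le C\log\frac n\gamma.$$

*(ii) If $H=2$ and $a^0$ is Lipschitz, then $\rho(\pi)>0$ almost surely.*

*In the remaining statements, $T=[0,1]^m$, the functions $a^0,b^0$ are of class $C^2$, and $R\ge2n$ is fixed.*

*(iii) If $H<2$, then, as $\varepsilon\to0$,*

$$\mathbb P(\pi\in G_R,\ \rho(\pi)<\varepsilon)=\varepsilon^{\min\{1,\,2/H-1\}+o(1)},$$

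$$\mathbb P(\pi\in G_R,\ \sigma(\pi)<\varepsilon)=\varepsilon^{\min\{1,\,2-H\}+o(1)}.$$

*(iv) If $H=2$, then for small $\varepsilon$ both probabilities in (iii) are at least a positive constant times $1/\log(1/\varepsilon)$. In particular, $\mathbb E\log^+(1/\rho(\pi))=\infty$.*

*(v) If $H>2$, then $\mathbb P(\pi\in G_R,\ \sigma(\pi)=\rho(\pi)=0)>0$.*

*Proof* (i) Take $\alpha=1$ if $H>1$, and $\alpha=3H/4$ otherwise. Let $L$ be the maximum of $1$ and the $\alpha$-Hölder constant of $a$. For every $p\ge1$ we have $\mathbb EL^p\le C(p,m,H)\,n^p$. Conditioning on $a$ and applying Theorem 1(ii), we find $\theta=\theta(H)>0$ such that

$$\mathbb P(\pi\in G_R,\ \rho(\pi)<\varepsilon)\le(nR/\gamma)^C\varepsilon^\theta\quad\text{for all }R\ge1.\tag{10}$$

Next we estimate the probability that the hypotheses of Lemma 6 fail. The constant function $1$ has Cameron–Martin norm at most $C$. So each $\xi_i$ is the sum of a Gaussian constant, with standard deviation at least $1/C$, and an independent field. Conditionally on these fields and on $c$, the sets $Y$ and $W$ are fixed convex sets translated by isotropic Gaussian vectors, with coordinate standard deviation at least $\gamma/C$.

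By Ball's theorem [2], the standard Gaussian surface area of a convex subset of $\mathbb R^k$ is at most $4k^{1/4}$. Integrating this bound over the inner and outer parallel sets, we see that the boundary of $Y$ or of $W$ comes within $u$ of the origin with probability at most $Cn^{1/4}u/\gamma$. Also,

$$\mathbb P(\|c\|<u)\le u/\gamma,\qquad\mathbb P(\|\pi\|>1/u)\le Cnu.$$

Hence the hypotheses of Lemma 6 fail with probability at most $(n/\gamma)^Cu$.

Together with (10), this gives

$$\mathbb P(\rho(\pi)<\varepsilon)\le(n/\gamma)^C\big(u+u^{-C}\varepsilon^\theta\big)$$

whenever $u\le1/2$ and $\varepsilon\le u^3/4$. Choose $u=\varepsilon^{1/C_1}$, with $C_1:=\max\{6,(C+1)/\theta\}$. If $u\le1/2$, the first inequality of (i) follows after enlarging $C$. If $u>1/2$, it is trivial. The second inequality follows, again with a larger $C$, from

$$\mathbb E\log^+(1/\rho)=\int_0^\infty\mathbb P(\rho<e^{-v})\,dv.\tag{11}$$

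(ii) By the same estimates, almost surely the hypotheses of Lemma 6 hold for some $u>0$. Then either $\rho(\pi)>0$, or $\pi\in G_R$ for some $R$. Since $a$ is almost surely Lipschitz, Theorem 2, applied conditionally on $a$, covers the second case.

(iii) The upper bounds follow from Theorem 1 by conditioning on $a$, as in (10). We take $\alpha=1$ if $H>1$, and let $\alpha$ increase to $H$ if $H\le1$.

For the lower bounds, recall that $c$ is independent of $(a,b)$ and that its density is bounded below on $J$. If $H\le1$, the hypothesis of Lemma 7(i) holds with positive probability, by the full support property. Both probabilities are then at least a constant times $\varepsilon$.

If $1<H<2$, fix $0<\beta<H-1$. For $M$ large enough, the hypotheses of Lemma 7(ii) hold with positive probability, with $\mu(s)=s^\beta$. So, for small $s$, with probability at least a constant times $s^{1-\beta}$,

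$$\pi\in G_R,\qquad\sigma(\pi)\le s,\qquad\rho(\pi)\le Cs^{1+\beta}.$$

The resulting exponents are $1-\beta$ for $\sigma$ and $(1-\beta)/(1+\beta)$ for $\rho$. As $\beta$ increases to $H-1$, they tend to $2-H$ and $2/H-1$.

(iv) Use Lemma 7(ii) in the same way, with $\mu(s)=s\log(e/s)$. Since $\sigma$ and $\rho$ are at most $s$ on $J_s$, we obtain the stated lower bounds. The integral in (11) then diverges.

(v) By the full support property, the hypothesis of Lemma 7(iii) holds with positive probability. So does the independent event $c\in J$. On their intersection, $\pi\in G_R$ and $\sigma(\pi)=0$. Such a parameter lies in none of $\Pi_s$, $\Pi_2$, $\Pi_3$, and hence $\rho(\pi)=0$. ∎
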